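# A SHARP FOURTH ORDER ESTIMATE FOR THE MINIMUM TIME PROBLEM WITH A SCALAR CONTROL OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a smooth system driven by one scalar control $u\in[-1,1]$ and by its derivative, we determine how much can be lost by imposing a bound $K$ on the total variation of $u$. Under a bracket condition, satisfied by all single-input affine systems, every point reachable with a measurable control lies within $CK^{-4}$ of a point reachable in the same time with variation at most $K$. Hence the bound increases the minimum time by $O(K^{-4})$, provided that points near the target can be steered to it with bounded variation in a time proportional to their distance. Nothing is assumed on the structure of optimal controls. The exponent 4 is optimal. It is attained by a polynomial system in $\mathbb R^4$, in the worst case over a compact set of initial states. It is approached by individual polynomial problems, and by the small-time reachable sets of generic affine systems as the dimension grows. Without the bracket condition, or with a second control, the loss can be as large as $cK^{-2}$.

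*2020 Mathematics Subject Classification.* Primary: 49N25, 93B03; Secondary: 49N60, 49M25.

*Key words and phrases.* Impulsive control, minimum time, total variation, chattering, reachable sets.

## 1. Introduction

We study the problem of steering the solution of

$$\dot x=f(x,u)+g(x,u)\,\dot u,\qquad (x,u)(0)=(\bar x,\bar u),\tag{1}$$

to a closed target $\mathcal S\subset\mathbb R^n\times U$ in the least time, under the constraints

$$u(t)\in U:=[-1,1],\qquad \operatorname{Var}(u)\le K.\tag{2}$$

Let $T(\bar x,\bar u,K)$ be the minimum time. Motta [15] studied this function in a wider setting, with vector-valued impulsive controls and an additional ordinary control. She showed that several notions of generalized solution lead to the same $T$, stressed that $T$ depends on $K$, and characterized it by a Hamilton–Jacobi equation in which the remaining variation is a state variable. Controls with unbounded variation are treated in [5], [16]. It is then natural to ask for the price of the bound: *how large can $T(\bar x,\bar u,K)-T(\bar x,\bar u,\infty)$ be?*

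The question is already significant when $g=0$ and (1) is the single-input affine system

$$\dot x=f_0(x)+u\,f_1(x),\qquad |u|\le1.\tag{3}$$

In this case it is a quantitative form of the regularity problem for time-optimal controls (see [1]). No qualitative regularity holds in general. The optimal control of Fuller's problem [11] has infinite variation, and Sussmann [23] showed that every measurable control is time-optimal for some smooth system (3).

We prove that all smooth systems (3) nevertheless obey the same quantitative law. So do all systems (1) satisfying the bracket condition (H1) of Section 2. For bounded times, the bound $K$ moves the reachable set by at most $CK^{-4}$ (Theorem 2.3). Under a local controllability condition with Hölder exponent $\alpha$, it increases the minimum time by at most $CK^{-4\alpha}$ (Theorem 2.4).

The main step is a moment theorem, proved in Section 3. It implies that the iterated integrals of length at most four of any control are reproduced exactly by a control with at most 100 monotone pieces. The graph of the primitive of the new control consists of arcs of conics. In Section 4 we deduce the estimates.

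Section 5 shows that the exponent cannot be improved. It is attained uniformly on a compact set of initial states by a polynomial system, and it is approached by polynomial problems with a fixed initial state (Theorem 5.2). For a generic system (3) in dimension $n\ge14$, the error on the small-time reachable set is bounded below by $cK^{-p(n)}$, where $p(n)\to4$ as $n\to\infty$ (Theorem 5.3). Two examples show that the estimate fails if (H1) is dropped or if a second control, ordinary or of bounded variation, is added.

Let us comment on the closest earlier work. Bounds on the number of switchings are known under bracket conditions or in low dimension; see for instance [22], [13], [2], [4]. For generic systems, optimal controls are smooth outside a countable set [7], but chattering extremals persist under perturbation [14].

Caponigro, Ghezzi, Piccoli and Trélat [9] obtain rates for total variation penalization in general nonlinear problems. They assume that the optimal control has bounded variation, or that its switching times form one sequence converging at a prescribed speed. For the problem considered here, Corollary 1 needs no such assumption. They also leave open whether convergence slower than the exponential one of Fuller's problem is typical. Theorem 5.3 shows that it is, in the sense of uniform approximation of reachable sets.

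First and second order approximations by step controls are studied in [19], [24]. The idea of raising the order by matching moments or iterated integrals on short intervals is well known [10], [12]. The difficulty is to match them with simple controls that still take values in $U$. Sharon and Margaliot [20] proved that four switchings suffice for nilpotent systems (3) of step three. Combined with the argument of Section 4, their theorem gives order three. We are not aware of a published estimate of higher order valid for all systems (3). Our use of the index of the second variation follows Agrachev and Gamkrelidze [2].

### 1.1. Notation and preliminaries

Controls are identified when they agree almost everywhere. Accordingly, $\operatorname{Var}$ and $\operatorname{osc}$ denote the essential variation and the essential oscillation. The letters $c,C$ denote positive constants that may change from line to line.

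Given a control $w:[0,h]\to U$, set $w_0:=1$, $w_1:=w$ and

$$S_{i_1\dots i_k}:=\int_{0<s_1<\dots<s_k<h}w_{i_1}(s_1)\cdots w_{i_k}(s_k)\,ds,\qquad i_j\in\{0,1\}.$$

Let $\dot\zeta=f_0(\zeta)+wf_1(\zeta)$, with $\zeta$ remaining in a fixed compact set. Repeated integration gives the Chen–Fliess expansion

$$\zeta(h)=\zeta(0)+\sum_{k=1}^4\ \sum_{i_1,\dots,i_k}S_{i_1\dots i_k}\,(f_{i_1}\cdots f_{i_k}\mathrm{Id})(\zeta(0))+O(h^5),\tag{4}$$

uniformly in $w$.

By Radford's theorem [18, Ch. 6], each iterated integral is a universal polynomial in those indexed by Lyndon words of no greater length. With the letter 1 preceding the letter 0, the Lyndon words of length at most four are

$$1,\quad 0,\quad 10,\quad 110,\quad 100,\quad 1110,\quad 1100,\quad 1000.$$

If $y(t):=\int_0^tw$, then $S_0=h$, $S_1=y(h)$, and for $i,j\ge1$

$$S_{1^j0^i}=\int_0^h\frac{y(t)^j}{j!}\,\frac{(h-t)^{i-1}}{(i-1)!}\,dt.$$

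This proves the following fact.

**Lemma 1.1.** *The iterated integrals of length at most four are determined by $h$, $y(h)$ and the six numbers $\int_0^ht^iy^{j+1}dt$ with $i,j\ge0$, $i+j\le2$.*

We also need a second order open mapping principle.

**Lemma 1.2.** *Let $G$ be a smooth map from a neighborhood of $0\in\mathbb R^k$ to $\mathbb R^6$, and suppose that $G(0)$ is not interior to the image of $G$. Then there is a unit vector $\lambda$ such that the quadratic form $\lambda\cdot D^2G(0)$ is not positive definite on any subspace of dimension six.*

*Proof.* The differential $DG(0)$ has corank $r\ge1$. By [3, Thm. 20.3], $G$ is locally open at $0$ if, for every nonzero $\lambda\perp\operatorname{Im}DG(0)$, the restriction of $\lambda\cdot D^2G(0)$ to $\ker DG(0)$ has negative index at least $r$. Replacing $\lambda$ by $-\lambda$, we find a unit $\lambda$ for which this restriction has positive index at most $r-1$. The kernel has codimension $6-r$, so the positive index on $\mathbb R^k$ is at most five. □

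## 2. The minimum time problem with bounded and unbounded variation

Let $f,g$ be of class $C^\infty$ on $\mathbb R^n\times U$. Define $\Phi$ and $F$ by

$$\partial_u\Phi(\zeta,u)=g(\Phi(\zeta,u),u),\quad \Phi(\zeta,0)=\zeta,\qquad F(\zeta,u):=D_\zeta\Phi(\zeta,u)^{-1}f(\Phi(\zeta,u),u).$$

For absolutely continuous $u$, the classical substitution $x=\Phi(\zeta,u)$ (see [8]) turns (1) into

$$\dot\zeta=F(\zeta,u).\tag{5}$$

We use the following hypotheses, where $\hat f:=(f,0)$ and $\hat g:=(g,1)$.

**(H0)** For each $u\in U$, the map $\Phi(\cdot,u)$ is a diffeomorphism of $\mathbb R^n$. The solutions of (5) with measurable $U$-valued controls exist for all $t\ge0$, and they are uniformly bounded for bounded times and initial data.

**(H1)** There is a smooth function $\mu$ such that $[\hat g,[\hat g,\hat f]]=\mu\,[\hat g,\hat f]$.

Hypothesis (H0) holds, for example, when $f$ has linear growth and $D_xg$ is bounded. Hypothesis (H1) holds with $\mu=0$ for every system (3). It holds with $\mu=-1$ for the system $\dot x=x\dot u-1$ of [15, Example 5.1].

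**Lemma 2.1.** *Assume (H0), (H1). Then*

$$F(\zeta,u)=f_0(\zeta)+\theta(\zeta,u)f_1(\zeta),$$

*where $f_0,f_1,\theta$ are smooth, $\partial_u\theta>0$ and $\theta(\zeta,\pm1)=\pm1$.*

*Proof.* In the coordinates $(\zeta,u)$ we have $\hat g=\partial_u$ and $\hat f=(F,0)$. Thus (H1) reads $\partial_u^2F=\mu\,\partial_uF$, and

$$F(\zeta,u)=F(\zeta,-1)+e(\zeta,u)\,\partial_uF(\zeta,0),\qquad e(\zeta,u):=\int_{-1}^u\exp\Big(\int_0^r\mu(\zeta,r')\,dr'\Big)dr.$$

Take $\theta:=2e(\zeta,u)/e(\zeta,1)-1$, $f_1:=\frac12e(\zeta,1)\partial_uF(\zeta,0)$ and $f_0:=F(\zeta,-1)+f_1$. □

**Definition 2.2** (Process). A *process* from $(\bar x,\bar u)$ is a triple $(t,u,u_1)$, where $t\ge0$ is the duration, $u:[0,t]\to U$ is measurable and $u_1\in U$. Its *endpoint* is $(\Phi(\zeta(t),u_1),u_1)$, where $\zeta$ solves (5) and $\Phi(\zeta(0),\bar u)=\bar x$. Its *variation* is that of $u$, extended by $\bar u$ before time $0$ and by $u_1$ after time $t$.

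For $K\in[0,\infty]$, let $\mathcal A_\tau(\bar x,\bar u,K)$ be the set of endpoints of processes with duration at most $\tau$ and variation at most $K$. We set

$$T(\bar x,\bar u,K):=\inf\{\tau\ge0:\ \mathcal A_\tau(\bar x,\bar u,K)\cap\mathcal S\ne\emptyset\},$$

$$E_\tau(\bar x,\bar u,K):=\sup\{d(p,\mathcal A_\tau(\bar x,\bar u,K)):\ p\in\mathcal A_\tau(\bar x,\bar u,\infty)\}.$$

**Remark 1.** For finite $K$, this is the minimum time function of [15]. Indeed, the space-time trajectory of a space-time control $(\varphi_0,\varphi)$ is $\Phi(\zeta\circ\varphi_0,\varphi)$, where $\zeta$ solves (5) with $u=\varphi\circ\varphi_0^{-1}$ a.e. The corresponding process has variation at most $\operatorname{Var}(\varphi)$, with equality for the rectilinear graph completion.

**Theorem 2.3** (Reachable sets). *Assume (H0), (H1). Let $B\subset\mathbb R^n\times U$ be compact and let $\tau>0$. There is $C>0$ with the following property. Given $K\ge2$ and a process $(t,u,u_1)$ from a point of $B$, with $t\le\tau$, there is a process $(t,\tilde u,u_1)$ from the same point, with variation at most $K$, whose endpoint is within $CK^{-4}$ of the given one. In particular,*

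$$E_\tau(\bar x,\bar u,K)\le CK^{-4}\qquad\forall(\bar x,\bar u)\in B,\quad\forall K\ge2.$$

This statement involves no controllability. To reach the target exactly we use the following condition, relative to $B$ and $\tau$, which is of the type considered in [9].

**(H2)** There are $\alpha\in\,]0,1]$ and $C_0,\delta>0$ with the following property. Every point $p$ that is reachable from $B$ within time $\tau$ and satisfies $d(p,\mathcal S)\le\delta$ can be steered to $\mathcal S$ by a process with duration at most $C_0\,d(p,\mathcal S)^\alpha$ and variation at most $C_0$.

For instance, let $\mathcal S=\{\psi\le0\}\times U$ with $\psi\in C^1(\mathbb R^n)$, and assume Petrov's condition $\min_{u\in U}\nabla\psi\cdot(f_0+uf_1)<0$ on $\{\psi=0\}$. Then constant controls show that system (3) satisfies (H2) with $\alpha=1$.

**Theorem 2.4** (Minimum time). *Assume (H0), (H1), (H2), and let $T(\cdot,\cdot,\infty)\le\tau$ on the compact set $B$. Then there are $C,K_0>0$ such that*

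$$0\le T(\bar x,\bar u,K)-T(\bar x,\bar u,\infty)\le CK^{-4\alpha}\qquad\forall(\bar x,\bar u)\in B,\quad\forall K\ge K_0.$$

The choice $K=\varepsilon^{-1/(4\alpha+1)}$ gives a rate for the problem penalized by the total variation.

**Corollary 1.** *Under the assumptions of Theorem 2.4, for all $(\bar x,\bar u)\in B$ and all small $\varepsilon>0$,*

$$0\le\inf_{0\le K<\infty}\{T(\bar x,\bar u,K)+\varepsilon K\}-T(\bar x,\bar u,\infty)\le C\varepsilon^{4\alpha/(4\alpha+1)}.$$

Theorems 2.3 and 2.4 are proved in Section 4.

## 3. A moment problem for Lipschitz functions

Fix an interval $[t_0,t_1]$. Let $\mathcal Y$ be the set of 1-Lipschitz functions on it with prescribed values at $t_0$ and $t_1$. This set is convex, and it is compact in the uniform norm. Define

$$m(y):=\Big(\int_{t_0}^{t_1}t^i\,\frac{y(t)^{j+1}}{j+1}\,dt\Big)_{i+j\le2}\in\mathbb R^6.$$

We identify $\lambda\in\mathbb R^6$ with the polynomial $Q(t,y)=\sum\lambda_{ij}t^iy^j$. Then $\lambda\cdot m(y)=\int L(t,y(t))\,dt$ for a polynomial $L$ with $\partial_yL=Q$.

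**Definition 3.1** (Conic arc). A 1-Lipschitz function on an interval is a *conic arc* if its graph lies in the zero set of a nonzero polynomial of degree at most two.

Such a graph is an arc of a nondegenerate conic, or it consists of at most two segments. In either case the function is convex or concave.

**Theorem 3.2.** *Let $y$ be 1-Lipschitz on $[0,h]$, with $y(0)=0$. There is a concatenation $\tilde y$ of at most 100 conic arcs that has the same endpoint values as $y$ and satisfies $m(\tilde y)=m(y)$. In particular, $\operatorname{Var}(\tilde y')\le400$.*

We first treat the functions whose moments lie on the boundary of the moment set.

**Proposition 1.** *If $y\in\mathcal Y$ and $m(y)$ is not interior to $m(\mathcal Y)$, then $y$ is a concatenation of at most 97 conic arcs.*

### 3.1. Proof of Proposition 1

We may assume that $y'$ is not identically $1$ or identically $-1$. Introduce the coordinates

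$$a:=\frac{t-y}2,\qquad b:=\frac{t+y}2.$$

The graphs of the elements of $\mathcal Y$ are the curves between two fixed points $(a_0,b_0)$ and $(a_1,b_1)$ along which $a$ and $b$ are nondecreasing.

A *run* of $y$ is a maximal closed interval of positive length on which $y'=1$ a.e. (a *rising* run) or $y'=-1$ a.e. (a *falling* run). A *side* is a run contained in $]t_0,t_1[$. A falling side is a whole level set of $t\mapsto b(t)$, at a level in $]b_0,b_1[$. Likewise, a rising side is a level set of $t\mapsto a(t)$, at a level in $]a_0,a_1[$.

Let $z_I$ be the midpoint of the graph over a side $I$. Given $Q$, we call $I$ *unstable* if

$$\partial_bQ(z_I)>0\quad(I\text{ falling}),\qquad\qquad\partial_aQ(z_I)<0\quad(I\text{ rising}).$$

Otherwise we call $I$ *stable*.

**Lemma 3.3.** *There is a nonzero polynomial $Q$ of degree at most two such that:*

*(i) $\int_{t_0}^{t_1}Q(t,y(t))\,(\hat y(t)-y(t))\,dt\le0$ for every $\hat y\in\mathcal Y$;*

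*(ii) at most five rising sides and at most five falling sides are unstable.*

*Proof.* *Step 1: the variations.* Let $(y_j)$ be a dense sequence in $\mathcal Y$ in which every term occurs infinitely often. For all rationals $b_0<r_1<r_2<r_3<r_4<b_1$, choose a smooth function with values in $[0,1]$, supported in $[r_1,r_4]$ and equal to 1 on $[r_2,r_3]$. Enumerate these functions as $(\beta_j)$. Define $(\alpha_j)$ in the same way on $]a_0,a_1[$.

For $s,p,q\in\mathbb R^k$ near zero, let $(a_s(t),b_s(t))$ be the graph of

$$y+\sum_{j\le k}s_j^2\,(y_j-y)\in\mathcal Y,$$

and consider the curve

$$t\mapsto\Big(a_s+\sum_{j\le k}p_j\alpha_j(a_s),\ \ b_s+\sum_{j\le k}q_j\beta_j(b_s)\Big).\tag{6}$$

Here each coordinate has been composed with an increasing diffeomorphism that fixes the endpoints. Hence (6) is again the graph of an element of $\mathcal Y$. Call its moment vector $G_k(s,p,q)$.

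The moments are line integrals of polynomial one-forms, so differentiation under the integral sign shows that $G_k$ is smooth. Its image lies in $m(\mathcal Y)$, and $G_k(0)=m(y)$. Let $\lambda_k$ be given by Lemma 1.2. Along a subsequence, $\lambda_k$ converges to a unit vector $\lambda$. Let $Q$ be the corresponding polynomial.

The Hessian of $G_k$ at zero with respect to six fixed parameters does not depend on $k$, once $k$ is large. Since positive definiteness is an open condition, we obtain:

$$\text{the Hessian of }\lambda\cdot G_k\text{ at }0\text{ in any six of the parameters is not positive definite.}\tag{7}$$

*Step 2: proof of (i).* If (i) fails, then $\kappa:=\int Q(t,y)(y_j-y)\,dt>0$ for some $j$. Take six indices that correspond to this same function. In these six parameters,

$$\lambda\cdot G_k=\lambda\cdot m(y)+\kappa|s|^2+O(|s|^4),$$

which contradicts (7).

*Step 3: proof of (ii).* We have $d(L\,dt)=Q\,dy\wedge dt=2Q\,db\wedge da$. Choose polynomials $P_1,P_2$ with $\partial_bP_1=\partial_aP_2=2Q$. The forms $L\,dt$, $P_1\,da$ and $-P_2\,db$ differ by exact forms. Their integrals along curves with fixed endpoints therefore differ by constants. Using the second form for the variations $q$ and the third for the variations $p$, we get

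$$\partial_{q_i}\partial_{q_j}(\lambda\cdot G_k)(0)=2\int\partial_bQ\;\beta_i(b)\beta_j(b)\,da,$$

$$\partial_{p_i}\partial_{p_j}(\lambda\cdot G_k)(0)=-2\int\partial_aQ\;\alpha_i(a)\alpha_j(a)\,db,$$

where the integrals are taken along the graph of $y$.

Let $I$ be a falling side. Let $\beta_j$ equal 1 at the level of $I$, and let its support shrink to that level. By dominated convergence, and because $\partial_bQ$ is affine,

$$\int\partial_bQ\;\beta_j(b)^2\,da\longrightarrow|I|\,\partial_bQ(z_I).$$

Six unstable falling sides would lie at six different levels. We could then choose six functions $\beta_j$ with disjoint supports for which the Hessian is diagonal with positive entries. This contradicts (7). Rising sides are treated in the same way, using the functions $\alpha_j$. □

From now on $Q$ is as in Lemma 3.3, and $Q(t)$ stands for $Q(t,y(t))$. Set $H_0(t):=-\int_{t_0}^tQ(s)\,ds$. After an integration by parts, (i) says that $y'$ maximizes $\int H_0w$ among the functions $w$ with $|w|\le1$ and $\int w=\int y'$. Hence

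$$\operatorname*{ess\,sup}_{\{y'<1\}}H_0\le\operatorname*{ess\,inf}_{\{y'>-1\}}H_0,$$

since otherwise we could increase the integral by moving mass from the second set to the first. Subtracting from $H_0$ a constant between these two numbers, we obtain a $C^1$ function $H$ with

$$H'=-Q,\qquad y'=\operatorname{sign}H\quad\text{a.e. on }\{H\ne0\}.\tag{8}$$

Let $I=[t',t'']$ be a side of slope $\sigma=\pm1$. By (8), $\sigma H\ge0$ on $I$. By maximality of $I$, $H(t')=H(t'')=0$. Therefore

$$\sigma Q(t')\le0\le\sigma Q(t''),\qquad\int_IQ(t)\,dt=0.\tag{9}$$

On $I$ the function $Q(t)$ is a polynomial of degree at most two with zero mean. It follows that

$$Q(t')=Q(t'')=0\quad\Longrightarrow\quad Q\equiv0\text{ on }I.\tag{10}$$

**Lemma 3.4.** *There are no three stable sides $I_1,I_2,I_3$, in increasing order of time, with slopes $\sigma,-\sigma,\sigma$.*

*Proof.* Write $\nabla=(\partial_a,\partial_b)$, and read inequalities between vectors componentwise. On a rising side, $Q(t'')-Q(t')=|I|\,\partial_bQ(z_I)$. On a falling side, $Q(t'')-Q(t')=|I|\,\partial_aQ(z_I)$. Thus (9) gives the sign of one component of $\nabla Q(z_I)$, and stability gives the sign of the other:

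$$\sigma\,\nabla Q(z_I)\ge0\qquad\text{for every stable side }I\text{ of slope }\sigma.\tag{11}$$

Suppose that $I_1,I_2,I_3$ exist. Set $e_1:=z_{I_2}-z_{I_1}$ and $e_2:=z_{I_3}-z_{I_2}$. Between two successive midpoints, the graph contains both a rising and a falling segment. Hence $e_1$ and $e_2$ have strictly positive components.

Let $A$ be the constant Hessian matrix of $Q$. By (11), $\sigma Ae_1\le0\le\sigma Ae_2$. Since $A$ is symmetric,

$$0\ge\sigma\,e_2\cdot Ae_1=\sigma\,e_1\cdot Ae_2\ge0.$$

This forces $Ae_1=Ae_2=0$. So $\nabla Q$ takes the same value at the three midpoints, and by (11) this value is zero.

On each of the three sides we then have $Q(t')=Q(t'')$, so $Q$ vanishes on all of them by (9) and (10). They lie on three distinct lines. This is impossible for a nonzero polynomial of degree at most two. □

We can now conclude the proof of Proposition 1. Call *corner* a time in $]t_0,t_1[$ at which $H=0$ and $Q\ne0$. By (8), a corner is the common endpoint of two runs with opposite slopes. We count the corners as follows.

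- At most 20 are endpoints of unstable sides, by Lemma 3.3.
- At most 2 are endpoints of runs containing $t_0$ or $t_1$.
- At most 1 lies between two stable sides, because two such corners would produce a triple excluded by Lemma 3.4.

So there are at most 23 corners.

By (10), a side on which $Q\not\equiv0$ has a corner as an endpoint. Hence $Q\not\equiv0$ on at most $2\cdot23+2=48$ runs. Every time $t$ with $Q(t)\ne0$ belongs to one of these runs, since $H$ is strictly monotone near $t$. Their complement consists of at most 49 intervals, over which the graph of $y$ lies in $\{Q=0\}$. Thus $y$ consists of at most 97 conic arcs. □

### 3.2. Proof of Theorem 3.2

Let $\mathcal Y$ be defined by the endpoint values of $y$. For $0\le s\le\bar s:=(h+y(h))/2$, set

$$\mathcal Y_s:=\{\hat y\in\mathcal Y:\ \hat y(t)=t\text{ on }[0,s]\}.$$

These sets are nonempty and compact, and $\mathcal Y_0=\mathcal Y$. By Ascoli's theorem there is a largest $s^*$ such that $m(y)=m(y^*)$ for some $y^*\in\mathcal Y_{s^*}$. If $s^*=\bar s$, then $y^*$ consists of at most two segments and we are done.

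Otherwise let $s^*<s<\bar s$, so that $m(y)\notin m(\mathcal Y_s)$. Choose $y_s\in\mathcal Y_s$ minimizing $|m(y_s)-m(y)|$. Then $m(y_s)$ is not interior to $m(\mathcal Y_s)$. Proposition 1, applied on $[s,h]$, shows that $y_s$ consists of at most 98 conic arcs.

The function $\max\{y^*(t),\min\{t,2s-t\}\}$ belongs to $\mathcal Y_s$ and differs from $y^*$ by at most $2(s-s^*)$. Therefore $m(y_s)\to m(y)$ as $s\downarrow s^*$.

Normalize the polynomials that define the arcs of $y_s$ to have norm one. Along a sequence $s\downarrow s^*$, the functions $y_s$, the division points and these polynomials all converge. The limit $\tilde y$ consists of at most 98 conic arcs, and $m(\tilde y)=m(y)$. Finally, $\tilde y'$ is monotone on each arc, so each arc and each junction contributes at most 2 to its variation. □

## 4. Proofs of Theorems 2.3 and 2.4

*Proof of Theorem 2.3.* By Lemma 2.1, the substitution $w=\theta(\zeta,u)$ identifies the trajectories of (5) with those of

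$$\dot\zeta=f_0(\zeta)+wf_1(\zeta),\qquad|w|\le1.$$

By (H0), up to time $\tau$ all the trajectories issuing from $B$ remain in one ball.

Let $(\zeta,w)$ correspond to the given process. We may assume $t>0$. Divide $[0,t]$ into $N$ intervals of length $h=t/N$. On each of them, apply Theorem 3.2 to the primitive of $w$ that vanishes at the left endpoint. We obtain a control $\tilde w$ with

$$|\tilde w|\le1,\qquad\operatorname{Var}(\tilde w)\le402N.$$

By Lemma 1.1, on each interval $w$ and $\tilde w$ have the same iterated integrals of length at most four.

Let $\tilde\zeta$ be the trajectory of $\tilde w$ with $\tilde\zeta(0)=\zeta(0)$, and set $d_j:=|\tilde\zeta(jh)-\zeta(jh)|$. Starting from $\tilde\zeta(jh)$, the two controls lead after time $h$ to points at distance at most $Ch^5$, by (4). Gronwall's lemma then gives

$$d_{j+1}\le e^{Ch}d_j+Ch^5,\qquad\text{hence}\qquad d_N\le CNh^5\le CN^{-4}.$$

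Define $\tilde u$ by $\theta(\tilde\zeta,\tilde u)=\tilde w$. It is a Lipschitz function of $(\tilde\zeta,\tilde w)$, and $\tilde\zeta$ is Lipschitz in time. So the process $(t,\tilde u,u_1)$, with its initial and final jumps, has variation at most $C_1N$. Here $C_1$ depends only on the system, $B$ and $\tau$. Since $\Phi$ is locally Lipschitz, the endpoint of this process is within $CN^{-4}$ of the given one.

If $K\ge C_1$, take $N=\lfloor K/C_1\rfloor$. If $2\le K<C_1$, take $\tilde u\equiv\bar u$ and enlarge $C$. □

*Proof of Theorem 2.4.* The velocity sets $F(\zeta,U)$ are compact and convex. By Filippov's theorem, some process reaches $\mathcal S$ at time $T(\bar x,\bar u,\infty)$. Theorem 2.3 gives a process with the same duration and variation at most $K/2$, whose endpoint $p$ satisfies $d(p,\mathcal S)\le CK^{-4}$.

For large $K$ we have $CK^{-4}\le\delta$ and $C_0\le K/2$. Appending the process provided by (H2), we reach $\mathcal S$ with total variation at most $K$ and with a delay of at most $CK^{-4\alpha}$. □

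For nilpotent systems of low step, nothing is lost.

**Corollary 2.** *Suppose that the vector fields $f_0,f_1$ in (3) are complete and that all their brackets of length five vanish identically. Then $\mathcal A_\tau(\bar x,\bar u,404)=\mathcal A_\tau(\bar x,\bar u,\infty)$ for all $\bar x,\bar u,\tau$.*

*Proof.* By Palais' theorem [17], $f_0$ and $f_1$ generate an action of the free nilpotent Lie group of step four on two generators. The endpoint of a trajectory is the image of $\bar x$ under the group element determined by the iterated integrals of length at most four. Apply Theorem 3.2 and Lemma 1.1 once, on the whole time interval. The initial and final jumps add at most 4 to the variation. □

Fuller's system is nilpotent of step five, so Corollary 2 does not extend to higher steps.

## 5. Optimality of the exponent

### 5.1. A perturbation of Fuller's functional

Given a control $u$ with values in $U$, let $\dot y=u$, $\dot\eta=y$ and $y(0)=\eta(0)=0$. For a function $\rho\ge0$ and an interval $I$, set

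$$J(u;I):=\int_I(\eta^2-\rho^2y^2)\,dt.$$

The second term rewards oscillations, and the first keeps their period of order $\rho$. The next lemma shows that each unit of variation can gain only $O(\rho^5)$.

**Lemma 5.1.** *There are absolute constants $\Lambda,c,C>0$ with the following properties.*

*(i) Let $|I|=\ell$ and $\rho\le\ell/\Lambda$ on $I$. If $J(u;I)\le\ell^5$, then $|y|\le C\ell$ and $|\eta|\le C\ell^2$ on $I$.*

*(ii) If $\rho\le r$ on $[0,t]$, then $J(u;[0,t])\ge-Cr^5(\operatorname{Var}(u)+1)$.*

*(iii) If $\rho\ge r>0$ on $I$ and $|I|\ge r$, then some control on $I$ steers $(y,\eta)$ from $(0,0)$ to $(0,0)$ with $J\le-c\,r^4|I|$.*

*Proof.* Let $|I|=\ell$ and $\omega:=\operatorname{osc}_Iu\le2$. Let $P$ be the quadratic polynomial that agrees with $\eta$ to first order at the left endpoint of $I$, with $P''$ equal to the mean of $u$ on $I$. Then $|\eta-P|\le\ell^2\omega$ and $|y-P'|\le\ell\omega$ on $I$. By scaling and the equivalence of norms on quadratic polynomials,

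$$\sup_I(\eta^2+\ell^2y^2)\le C_2\Big(\ell^{-1}\int_I\eta^2\,dt+\ell^4\omega^2\Big)\tag{12}$$

for an absolute constant $C_2$. Set $\Lambda:=\sqrt{2C_2}$. If $\rho\le\ell/\Lambda$ on $I$, then (12) gives

$$J(u;I)\ge\frac12\int_I\eta^2\,dt-\frac12\ell^5\omega^2.\tag{13}$$

In case (i), (13) yields $\int_I\eta^2\le6\ell^5$, and the claim follows from (12).

For (ii) we may assume $r>0$. If $t\ge\Lambda r$, divide $[0,t]$ into intervals with lengths in $[\Lambda r,2\Lambda r]$ and sum (13), using $\omega^2\le2\omega$. If $t<\Lambda r$, then $|y|\le t$, so $J\ge-r^2t^3\ge-\Lambda^3r^5$.

For (iii), fix a nonzero $\psi\in C_c^\infty(]0,1[)$ with $|\psi''|\le1$. On an interval of length $r$, a translate of $\eta=r^2\psi(\cdot/r)$ gives

$$J\le r^5\big(\|\psi\|_{L^2}^2-\|\psi'\|_{L^2}^2\big).$$

The right-hand side is negative by Poincaré's inequality. It remains to place $\lfloor|I|/r\rfloor$ such bumps in $I$. □

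### 5.2. Polynomial minimum time problems

**Theorem 5.2.** *There are polynomial systems (3) in $\mathbb R^4$, with a half-space as target and satisfying the assumptions of Theorem 2.4 with $\alpha=1$, that have the following properties for all large $K$.*

*(i) For one such system and a compact set $B$,*

$$\sup_{(\bar x,\bar u)\in B}\big[T(\bar x,\bar u,K)-T(\bar x,\bar u,\infty)\big]\ge cK^{-4}.$$

*(ii) For each integer $k\ge2$, one such system and a fixed initial state satisfy*

$$T(\bar x,\bar u,K)-T(\bar x,\bar u,\infty)\ge cK^{-4-5/(k-1)}.$$

*Proof.* Consider

$$\dot y=u,\qquad\dot\eta=y,\qquad\dot z=-1+\eta^2-\rho^2y^2,$$

with $(y,\eta,z)(0)=(0,0,1)$, $\bar u=0$ and target $\{z\le0\}$. In case (i), the fourth state variable is $\rho$, with $\dot\rho=0$ and $\rho(0)=r\in[0,1/2]$. In case (ii), it is a clock starting from zero, and $\rho(s)=\varepsilon s^k$ for a small $\varepsilon\le1/2$ chosen below.

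The systems are triangular, so (H0) holds. Up to time 1 we have $|y|\le1$ and $|\eta|\le1/2$, hence $-5/4\le\dot z\le-3/4$. The control $u=0$ reaches the target at time 1. So the assumptions of Theorem 2.4 hold with $\tau=\alpha=1$.

Let $u$ have variation at most $K$ and reach the target at a time $t\le1$. Necessarily $t\ge4/5$. Suppose that some control $\tilde u$ satisfies

$$J(\tilde u;[0,t])\le J(u;[0,t])-\Delta,\qquad\Delta>0.\tag{14}$$

Since $z(t)=1-t+J$, the control $\tilde u$ reaches the target no later than $t-\frac45\Delta$. It therefore suffices to prove (14) with $\Delta$ of the required order, uniformly in $u$ and $t$.

CASE (i). By Lemma 5.1 (ii) and (iii), inequality (14) holds with $\Delta=cr^4-Cr^5(K+1)$. Taking $r$ to be a small multiple of $1/K$, we get $\Delta\ge cK^{-4}$.

CASE (ii). We insert oscillations near time zero and then rejoin the given trajectory. Let $0<L<1/10$ and $r:=\rho(L)$.

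*Step 1: a partition.* For small $\varepsilon$, we can divide $[3L,t]$ into consecutive intervals $I_1,I_2,\dots$ on which $\int ds/\rho$ takes a common value in $[2\Lambda,4\Lambda]$. Let $s_j$ be the left endpoint of $I_j$ and $\ell_j$ its length.

We have $(\log\rho)'=k/s\le\varepsilon k/\rho$. Given an integer $M$, we can thus choose $\varepsilon$, depending only on $k$ and $M$, so that $\rho$ varies by a factor of at most 2 over any $M+1$ consecutive intervals. The lengths of these intervals then differ by a factor of at most 2, and

$$\Lambda\max_{I_j}\rho\le\ell_j\le8\Lambda\rho(s_j)\le8\Lambda\varepsilon s_j.\tag{15}$$

*Step 2: rejoining the trajectory.* Call $I_j$ *cheap* if $J(u;I_j)\le\ell_j^5$. In that case Lemma 5.1 (i) gives $|y(s_j)|\le C\ell_j$ and $|\eta(s_j)|\le C\ell_j^2$.

Use cubic Hermite interpolation for $\eta$ on an interval whose length is a large fixed multiple of $\ell_j$. This gives a $U$-valued control that steers $(0,0)$ to $(y,\eta)(s_j)$ in time at most $C_3\ell_j$, with

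$$J\le\int\eta^2\le C_3\ell_j^5.$$

The constant $C_3$ is absolute. Fix $M\ge32C_3$. Then fix $\varepsilon$ as in Step 1, and so small that $8\Lambda\varepsilon C_3\le1/3$. By (15), if this manoeuvre ends at $s_j$, it begins no earlier than $2s_j/3\ge2L$.

*Step 3: comparison.* Let $I_j$ be the first cheap interval. Define $\tilde u$ as the control of Lemma 5.1 (iii) on $[L,2L]$, as the manoeuvre of Step 2 just before $s_j$, as $u$ after $s_j$, and as zero elsewhere. If no interval is cheap, set $\tilde u=0$ outside $[L,2L]$.

By Lemma 5.1 (ii), $J(u;[0,3L])\ge-Cr^5(K+1)$, where $C$ now depends on $k$. Every interval that is not cheap has positive cost for $u$. It remains to account for the manoeuvre, when there is one.

- If $j>M$, the $M$ intervals preceding $I_j$ cost $u$ at least $M(\ell_j/2)^5\ge C_3\ell_j^5$, which covers the cost of the manoeuvre.
- If $j\le M$, then $\ell_j\le2\ell_1\le Cr$, so the manoeuvre costs at most $Cr^5$.

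In all cases (14) holds with

$$\Delta=c\,r^4L-Cr^5(K+1).$$

Choose $L$ so that $L/r=\varepsilon^{-1}L^{1-k}$ equals $2C(K+1)/c$. For large $K$ we have $L<1/10$, and

$$\Delta\ge cL^{4k+1}\ge cK^{-(4k+1)/(k-1)}=cK^{-4-5/(k-1)}.\qquad\square$$

### 5.3. Generic systems

Let $d_R$ be the dimension of the free nilpotent Lie algebra of step $R$ on two generators; for example, $d_5=14$. We say that $(f_0,f_1)$ is *free to step $R$* at $\bar x$ if the brackets $X_1,\dots,X_{d_R}$ of $f_0,f_1$ corresponding to a basis of this algebra are linearly independent at $\bar x$.

When $n\ge d_R$, this condition holds on an open dense set of jets at $\bar x$. Indeed, its failure is an algebraic condition, and the left-invariant generators of the free nilpotent group show that it does not always fail.

**Theorem 5.3.** *Let the smooth pair $(f_0,f_1)$ in (3) be free to step $R\ge5$ at $\bar x$. For every sufficiently small $\tau>0$ there is $c>0$ such that*

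$$E_\tau(\bar x,\bar u,K)\ge cK^{-4-20/(R-4)}$$

*for all $\bar u\in U$ and all large $K$.*

*Proof.* By the Chen–Strichartz formula ([21]; see also [6]), uniformly over all controls,

$$x(t)=\exp\Big(\sum_{i=1}^{d_R}\gamma_i(t)X_i\Big)(\bar x)+O(t^{R+1}).$$

Here $\gamma(t)=O(t)$ is the vector of coordinates of the truncated logarithm of the series of iterated integrals. Each iterated integral of length at most $R$ is a polynomial in $\gamma(t)$.

By assumption, $\gamma\mapsto\exp(\sum\gamma_iX_i)(\bar x)$ is an immersion at $0$, so it has a smooth local left inverse. Moreover,

$$\int_0^t\eta^2=2S_{10100}+4S_{11000},\qquad\int_0^ty^2=2S_{110}.$$

Hence there are smooth functions $\phi_1,\phi_2$ near $\bar x$ such that $\phi:=\phi_1-r^2\phi_2$ satisfies

$$\phi(x(t))=J(u;[0,t])+O(t^{R+1})\qquad\text{for }\rho\equiv r\in[0,1].\tag{16}$$

The remainder and the Lipschitz constant of $\phi$ are uniform in $r$ and $u$.

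Since $f_0(\bar x)$ and $f_1(\bar x)$ are independent, there is a linear function that increases at rate at least $1/2$ along all trajectories from $\bar x$, up to a small time $\tau$.

Let $t:=\kappa K^{-4/(R-4)}$ and $r:=\kappa't/K$, with small constants $\kappa,\kappa'>0$. Let $x^*$ be the point reached at time $t$ by the control of Lemma 5.1 (iii). By (16),

$$\phi(x^*)\le-c\,r^4t+Ct^{R+1}.$$

Let $x'$ be reached at a time $t'\le\tau$ with variation at most $K$, and suppose that $|x'-x^*|\le t$. Then $|x'-\bar x|\le Ct$, and the linear function above gives $t'\le Ct$. By (16) and Lemma 5.1 (ii),

$$\phi(x')\ge-Cr^5(K+1)-Ct^{R+1}.$$

Note that $t^{R+1}=\kappa^{R-4}t^5K^{-4}$. Choosing first $\kappa'$ and then $\kappa$ small enough, we get $\phi(x')-\phi(x^*)\ge ct^5K^{-4}$. Therefore

$$|x'-x^*|\ge ct^5K^{-4}\ge cK^{-4-20/(R-4)}.$$

The same bound is obvious when $|x'-x^*|>t$. □

**Remark 2.** The point $x^*$ depends on $K$. Theorem 5.3 concerns the uniform approximation of the reachable set, and makes no claim about a single optimal control of a generic system.

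### 5.4. The role of the hypotheses

The first example is the classical sliding regime. It shows that (H1) cannot be dropped.

**Example 5.1.** Let $\dot y=u$ and $\dot z=y^2-u^2$, with $(y,z)(0)=(0,1)$ and target $\{z\le0\}$. Fast oscillations between $\pm1$ show that the infimum of the time, with no bound on the variation, is 1. If a control reaches the target at time $t$, then $t\ge1$ and

$$t-1\ge\int_0^1(y^2+1-u^2)\,ds.$$

Suppose that its variation is at most $K$, with $K\ge1$. Divide $[0,1]$ into $\lceil8K\rceil$ intervals of equal length $\ell$. On at least half of them, $\operatorname{osc}u\le1/4$. On each such interval, either $|u|\le3/4$, or $u$ has constant sign and $|u|\ge1/2$. In both cases the integral over the interval is at least $\ell^3/48$. Hence $t\ge1+cK^{-2}$.

The second example has convex velocity sets. It shows that the estimate does not extend to all the systems of [15] with two controls.

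**Example 5.2.** Consider, with $u,v\in[-1,1]$,

$$\dot y_1=u,\qquad\dot y_2=v,\qquad\dot\rho=0,\qquad\dot z=-1+\tfrac14\big(y_1^2+y_2^2-\rho\,y_2u\big).$$

The initial state is $(0,0,r,1)$ with $r>0$ small, and the target is $\{z\le0\}$. As in the proof of Theorem 5.2, only times $t\in[4/5,1]$ are relevant.

On an interval $I$ of length $\ell$, comparing $y_1$ with an affine function gives

$$\|u\|_{L^2(I)}\le C\ell^{-1}\|y_1\|_{L^2(I)}+C\ell^{1/2}\operatorname{osc}_Iu.$$

Take $\ell$ comparable to a large fixed multiple of $r$, apply Young's inequality, and sum over the intervals. If $\operatorname{Var}(u)\le K$, then for every measurable $v$,

$$\int_0^t(y_1^2+y_2^2-r\,y_2u)\,ds\ge-Cr^3K.$$

On the other hand, let $(y_1,y_2)$ move to the circle of radius $r/4$ centered at the origin and then travel clockwise along it with unit speed. The same integral is then at most $-r^2t/16+Cr^3$.

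Take $r$ to be a small multiple of $1/K$. The worst loss of time over these initial states is then at least $cK^{-2}$, whether or not the variation of $v$ is also bounded by $K$.

The two controlled vector fields of Example 5.2 do not commute. We do not know whether the fourth order estimate holds for affine systems with several commuting controlled vector fields.
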